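\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\CD}{{}^{\mathcal C}\mathcal D_t^\alpha}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[A short proof for a fractional SIR model]{A short proof of existence
and uniqueness for a planar SIR model with Caputo time-derivative,
$p$-Laplacian diffusion and nonnegative data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the SIR system of Zinihi, Sidi Ammi and Torres on a smooth bounded
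planar domain, with a Caputo derivative of order $0<\alpha\le1$ and
$p$-Laplacian diffusion, $p\ge2$. We give a short proof that nonnegative $L^2$
data generate a unique weak solution on any finite time interval, and that this
solution is nonnegative. The only approximate problem is solved by a contraction
on the cone of nonnegative functions, and its energy inequality comes from
Jensen's inequality. The same tools give an optimal vaccination rate in the
closed class $0\le u\le1$, whose state is bounded if the data are bounded.
\end{abstract}

\maketitle

\section{Introduction}\label{S1}

A fractional time-derivative makes the rate of change of a quantity depend on
its whole past. This has led to fractional versions of many models, including
the epidemic model of Kermack and McKendrick \cite{KM}, which follows
susceptible, infected and removed individuals. Their movement can be described
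by diffusion terms. Diffusion of $p$-Laplacian type was used in \cite{SZRS},
and Zinihi, Sidi Ammi and Torres \cite{ZST} combined it with a Caputo derivative
and a vaccination control.

The main theorem of \cite{ZST}, on which the rest of that work depends, is the
existence of a weak solution for $L^2$ data, together with its uniqueness and
nonnegativity \cite[Theorems 4.3--4.5]{ZST}. The argument there uses a Galerkin
scheme, local existence and continuation for fractional differential equations,
Alikhanov's inequality, fractional integration by parts, Minty's device, and
separate estimates of the negative parts. It obtains its $L^2$ bound by treating
$\Delta_p$ as a bounded operator on $L^2$. It obtains uniqueness by treating the
quadratic reaction as Lipschitz on bounded subsets of $L^2$. Neither property
holds, so these two steps have to be replaced.

The closest general theory known to us is that of Liu, R\"ockner and da Silva
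\cite{LRS1,LRS2}. It covers the time-fractional $p$-Laplace equation and
weakly monotone perturbations of it, for data in the energy space. The
incidence term $\mu SI$ is not such a perturbation. Two questions therefore
arise:
\begin{itemize}
\item[(i)] Can one elementary approximation provide global solvability,
nonnegativity and the energy inequality at once?
\item[(ii)] How can $\mu SI$ be controlled when the data are only in $L^2$?
\end{itemize}
For (i), we write the system with the fractional integral $G$, replace $G$ by
$\eps+G$, and saturate the incidence. The approximate state is then the image,
under an elliptic resolvent, of an average of its past plus a reaction term.
Banach's fixed point theorem solves this problem on the whole time interval,
directly among nonnegative functions. None of the six tools listed above is
needed, and no existence or compactness theorem for evolution equations is
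quoted. For (ii), we give $S$ a large weight $K$ in the energy and use
\[
SI\,(I-KS)\le I^3/K\qquad(S,I\ge0).
\]
In the plane, the mass bound lets the diffusion absorb the right-hand side.

The ingredients have earlier sources. The inverse of $\eps+G$ is the Yosida
approximation of the fractional derivative, used with its convexity properties
by Gripenberg \cite{Gr} and Zacher \cite{Za}. Our use of its monotonicity in the
limit follows \cite[Theorem 2.3]{LRS1}. Saturated reactions, weighted energies
and planar Gagliardo--Nirenberg estimates are familiar for integer-order systems
with control of mass \cite{Pi,Ta,MT,YMT}. The compactness argument is Hopf's
\cite{Ho}. Using the Cauchy--Schwarz inequality in a singular Gronwall
inequality is in the spirit of Medve\v{d} \cite{Me}. De Giorgi's iteration was
applied to time-fractional $p$-Laplace equations by Vergara and Zacher
\cite{VZ}. Our contribution is to combine these into a short and complete proof
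for this system.

Section~\ref{S2} contains the tools and Section~\ref{S3} the model. The main
theorem is proved in Section~\ref{S4}. In Section~\ref{S5} we also recover the
existence of an optimal control \cite[Theorem 5.2]{ZST}, with two necessary
corrections: the control set must be closed, and a bounded state requires
bounded data. Section~\ref{S6} concludes. We make no claim about the optimality
conditions or the simulations in \cite{ZST}.

\section{Notations and preliminaries}\label{S2}

Throughout, $\Omega\subset\mathbb R^2$ is a smooth bounded domain, $T>0$,
$\Omega_T=\Omega\times(0,T)$, $0<\alpha\le1$, $p\ge2$ and $p'=p/(p-1)$. Put
\[
\cH=L^2(\Omega)^3,\qquad
\cW=W^{1,p}(\Omega)^3\ \text{ or }\ W_0^{1,p}(\Omega)^3,\qquad
X=L^\infty(\cH)\cap L^p(\cW),
\]
where $L^q(Y)$ means $L^q(0,T;Y)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for
the $L^2(\Omega)$ norm and product, and $\langle\cdot,\cdot\rangle$ for the
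pairing of $\cW'$ with $\cW$. We set
$\|\nabla v\|_p^p=\sum_i\int_\Omega|\nabla v_i|^p$ and use the norm
$\|v\|_\cW=\|v\|+\|\nabla v\|_p$, which is equivalent to the usual one.
Constants $C$ may change from line to line.

Applying the embedding $W^{1,1}(\Omega)\subset L^2(\Omega)$ to $|v|^{1+q/2}$,
and then the Cauchy--Schwarz inequality, gives
\begin{equation}\label{GN}
\int_\Omega|v|^{q+2}\le C_\Omega\,\|v\|_{H^1}^2\int_{\{v\ne0\}}|v|^q,
\qquad q=0,1,2.
\end{equation}

\begin{definition}
Let $g_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$, $g=g_\alpha$, and
$(k*f)(t)=\int_0^tk(t-s)f(s)\,ds$. The fractional integral is $Gf=g*f$. For
$\alpha<1$, the Caputo derivative of $v$ with initial value $v^0$ is
$\CD v=\frac{d}{dt}\,g_{1-\alpha}*(v-v^0)$, in the sense of distributions.
\end{definition}

For $v\in L^\infty(\cH)$, $v^0\in\cH$ and $F\in L^1(\cW')$, we have
\begin{equation}\label{equiv}
\CD v=F\quad\Longleftrightarrow\quad v=v^0+GF,
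\end{equation}
because $g_{1-\alpha}*g=1$ and $g_{1-\alpha}*(v-v^0)$ is continuous and vanishes
at $0$. For $\alpha=1$, the left-hand side means $v'=F$, $v(0)=v^0$.

We need one classical fact about the Mittag--Leffler function \cite{Po,GKMR}:
$E_\alpha(-t^\alpha)$ decreases from $1$ to $0$ on $[0,\infty)$, and its Laplace
transform is $z^{\alpha-1}/(1+z^\alpha)$. Hence, for $\eps>0$,
\[
h_\eps(t)=-\frac{d}{dt}E_\alpha(-t^\alpha/\eps)
\]
is a probability density on $(0,\infty)$ with Laplace transform
$(1+\eps z^\alpha)^{-1}$. These densities are rescalings of $h_1$. Thus
$h_\eps*F\to F$ in $L^q(Y)$ as $\eps\to0$, for every Banach space $Y$ and
$1\le q<\infty$. Define
\[
G_\eps=\eps+G,\qquad D_\eps w=\frac{w-h_\eps*w}{\eps},
\]
with the conventions $G_0=G$ and $h_0*F=F$. The operators $G_\eps$ preserve
order. Laplace transforms show that $\eps h_\eps+g*h_\eps=g$, so for $\eps>0$
\begin{equation}\label{alg}
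G_\eps(h_\eps*F)=GF,\qquad D_\eps GF=h_\eps*F,\qquad D_\eps=G_\eps^{-1}.
\end{equation}

For $\gamma>0$, let $|w|_\gamma=\esssup_te^{-\gamma t}\|w(t)\|_Y$ on
$L^\infty(Y)$. In this norm, $G$ and $h_\eps*$ have operator norms at most
$\gamma^{-\alpha}$ and $(1+\eps\gamma^\alpha)^{-1}$. This gives a Gronwall
inequality: for $y\in L^\infty(0,T)$ and $a,b,\eps\ge0$ with $b\eps\le1/4$,
\begin{equation}\label{gron}
0\le y\le a+b\,G_\eps y\quad\Longrightarrow\quad y\le C(b,\alpha,T)\,a.
\end{equation}
Indeed, $|y|_\gamma\le a+\frac12|y|_\gamma$ once $b\gamma^{-\alpha}\le1/4$.

\begin{lemma}\label{convex}
Let $v^0\in\cH$.
\begin{itemize}
\item[(a)] Let $\eps>0$, $F\in L^\infty(\cH)$ and $v=v^0+G_\eps F$. Let
$\Phi(v)=\int_\Omega\phi(v)$, where $\phi:\mathbb R^3\to\mathbb R$ is convex
with Lipschitz gradient $\phi'$. Then
\[
D_\eps\big(\Phi(v)-\Phi(v^0)\big)\le(F,\phi'(v)),\qquad
\Phi(v)\le\Phi(v^0)+G_\eps(F,\phi'(v)).
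\]
\item[(b)] If $F\in L^{p'}(\cW')$ and $v=v^0+GF\in X$, then
$\|v\|^2\le\|v^0\|^2+2G\langle F,v\rangle$.
\item[(c)] If $\eps\ge0$, $F\in L^{p'}(\cW')$ and $w=G_\eps F\in X$, then
$\int_0^T\langle F,w\rangle\,dt\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{alg}, $v-\eps F=v^0+h_\eps*(v-v^0)$. This is an average of $v^0$
and past values of $v$. Convexity and Jensen's inequality give
\[
\Phi(v)-\eps(F,\phi'(v))\le\Phi(v-\eps F)
\le\Phi(v^0)+h_\eps*\big(\Phi(v)-\Phi(v^0)\big).
\]
This is the first inequality. Applying $G_\eps$ gives the second.

(b) Apply (a) with $\phi(v)=|v|^2$ and with
$h_\eps*F=D_\eps(v-v^0)\in L^\infty(\cH)$ in place of $F$. Let $\eps\to0$,
using $\langle h_\eps*F,v\rangle\to\langle F,v\rangle$ in $L^1(0,T)$.

(c) Convolution with $h_\delta$ has norm at most $1$ on $L^2(\cH)$, so
$\int_0^T(D_\delta w,w)\,dt\ge0$. If $\eps>0$, take $\delta=\eps$. If $\eps=0$,
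then $D_\delta w=h_\delta*F$, and we let $\delta\to0$.
\end{proof}

\section{Mathematical model}\label{S3}

Fix $\lambda_1,\lambda_2,\lambda_3>0$ and $\beta,\mu,\xi,\kappa\ge0$. The model
of \cite{ZST} for $\nu=(S,I,R)$ is
\begin{equation}\label{model}
\left\{\begin{aligned}
\CD S&=\lambda_1\Delta_pS+\beta(S+I+R)-\mu SI-(\xi+u)S,\\
\CD I&=\lambda_2\Delta_pI+\mu SI-(\xi+\kappa)I,\\
\CD R&=\lambda_3\Delta_pR+\kappa I-\xi R+uS,
\end{aligned}\right.
\qquad\text{in }\Omega_T,
\end{equation}
with initial value $\nu^0\in\cH$. As in \cite[Section 3]{ZST}, the data are
population densities, so $\nu^0\ge0$ componentwise. The vaccination rate $u$
belongs to
\[
U=\{u\in L^\infty(\Omega_T):0\le u\le1\},
\]
and, for a given $\eta>0$, its cost is
\[
\cJ(u)=\|I(T)\|^2+\|I\|_{L^2(\Omega_T)}^2+\eta\|u\|_{L^2(\Omega_T)}^2.
\]

The boundary condition stated in \cite{ZST} is the no-flux condition, which
corresponds to $\cW=W^{1,p}(\Omega)^3$. The weak formulation there uses
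$W_0^{1,p}(\Omega)^3$, which corresponds to the Dirichlet condition. Our
theorems and proofs hold for either choice.

Denote the vector of reaction terms in \eqref{model} by $\Psi(\nu)$, or by
$\Psi_u(\nu)$ when the control varies. Since $|\Psi(v)|\le C(1+|v|^2)$,
inequality \eqref{GN} with $q=2$ gives
\begin{equation}\label{Psi}
\|\Psi(v)\|\le C\big(1+\|v\|\,\|v\|_\cW\big).
\end{equation}
In particular, $\Psi$ maps bounded subsets of $X$ to bounded subsets of
$L^2(\cH)$. Put $\lambda=\min_i\lambda_i$ and
\[
\langle\cL v,\varphi\rangle=\sum_{i=1}^3\lambda_i\int_\Omega
|\nabla v_i|^{p-2}\nabla v_i\cdot\nabla\varphi_i .
\]
The operator $\cL$ is continuous from $L^p(\cW)$ to $L^{p'}(\cW')$ and satisfies
the standard inequalities
\begin{equation}\label{mono}
\|\cL v\|_{\cW'}\le C\|v\|_\cW^{p-1},\qquad
\langle\cL v-\cL w,v-w\rangle\ge2^{2-p}\lambda\|\nabla(v-w)\|_p^p.
\end{equation}

\section{Existence and uniqueness of solution}\label{S4}

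\begin{definition}
A weak solution of \eqref{model} is a function $\nu\in X$ such that
\[
\nu=\nu^0+G\big(\Psi(\nu)-\cL\nu\big).
\]
\end{definition}

By \eqref{equiv}, this says that $\CD\nu+\cL\nu=\Psi(\nu)$ holds against every
test function in $L^p(\cW)$, as in \cite{ZST}. The first lemma shows, in
particular, that the initial value is attained.

\begin{lemma}\label{reg}
Every weak solution satisfies $G\|\nu\|_\cW^p\le C$. It has a representative on
$[0,T]$ with
\[
\nu(0)=\nu^0,\qquad\|\nu(t)\|\le C,\qquad
\|\nu(t)-\nu(s)\|_{\cW'}\le C|t-s|^{\alpha/p}.
\]
The constant is uniform for $u\in U$ and for bounded $\|\nu^0\|$ and
$\|\nu\|_{L^\infty(\cH)}$.
\end{lemma}

\begin{proof}
Let $F=\Psi(\nu)-\cL\nu$. By \eqref{Psi} and Young's inequality,
$\langle F,\nu\rangle\le C-\frac\lambda2\|\nabla\nu\|_p^p$. The first claim
follows from Lemma~\ref{convex}(b). By \eqref{Psi} and \eqref{mono}, it implies
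$G\|F\|_{\cW'}^{p'}\le C$.

Extend $g$ by zero to $(-\infty,0]$ and let $k(r)=|g(t-r)-g(s-r)|$ for $s<t$.
As $g$ is nonincreasing on $(0,\infty)$, $\int_0^tk\le C(t-s)^\alpha$.
H\"older's inequality gives
\[
\|GF(t)-GF(s)\|_{\cW'}
\le\Big(\int_0^tk\,\|F\|_{\cW'}^{p'}\Big)^{1/p'}\Big(\int_0^tk\Big)^{1/p}
\le C(t-s)^{\alpha/p}
\]
for $s,t$ in a set of full measure containing $0$. Extend $\nu=\nu^0+GF$ to
$[0,T]$ by continuity. The bound in $\cH$ persists by weak compactness.
\end{proof}

The second lemma performs every passage to the limit in the equation.

\begin{lemma}\label{limit}
Let $0\le\eps_n\to0$. Suppose that $(\nu^n)$ is bounded in $X$, that $(f^n)$ is
bounded in $L^2(\cH)$, and that $\nu^n=\nu^0+G_{\eps_n}(f^n-\cL\nu^n)$. Then,
along a subsequence, $f^n\rightharpoonup f$ in $L^2(\cH)$ and $\nu^n\to\nu$ in
$L^p(\cW)$ and a.e.\ in $\Omega_T$, where $\nu\in X$ and
$\nu=\nu^0+G(f-\cL\nu)$.
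\end{lemma}

\begin{proof}
Pass to weak limits $\nu$, $f$ and $F$ of $\nu^n$, $f^n$ and
$F^n=f^n-\cL\nu^n$, in $L^p(\cW)$, $L^2(\cH)$ and $L^{p'}(\cW')$ respectively.
Then $\nu\in X$ and $\nu=\nu^0+GF$. By \eqref{alg}, $w^n=\nu^n-\nu$ has the two
expressions
\begin{equation}\label{two}
w^n=\eps_nF^n+G(F^n-F)=G_{\eps_n}(F^n-h_{\eps_n}*F).
\end{equation}

The operator $G$ is compact on $L^{p'}(0,T)$, being a norm limit of convolutions
with continuous kernels. The first expression therefore gives $(w^n,e)\to0$ in
$L^{p'}(0,T)$ for each $e\in\cW$. These functions are uniformly bounded, so they
also tend to $0$ in $L^2(0,T)$. Let $(e_j)\subset\cW$ be an orthonormal basis of
$\cH$. Since $\cW\subset\cH$ is compact, for each $\delta>0$ there is $m$ with
\[
\|w\|^2\le\sum_{j\le m}(w,e_j)^2+\delta\|w\|_\cW^2\qquad(w\in\cW).
\]
It follows that $w^n\to0$ in $L^2(\cH)$.

The second expression in \eqref{two} and Lemma~\ref{convex}(c) give
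\[
\int_0^T\langle\cL\nu^n-\cL\nu,w^n\rangle\,dt
\le\int_0^T(f^n,w^n)\,dt-\int_0^T\langle\cL\nu+h_{\eps_n}*F,w^n\rangle\,dt .
\]
The first term on the right tends to $0$. So does the second, because
$h_{\eps_n}*F\to F$ strongly and $w^n\rightharpoonup0$ in $L^p(\cW)$. By
\eqref{mono} and the bound in $L^\infty(\cH)$, $w^n\to0$ in $L^p(\cW)$, and
a.e.\ along a subsequence. Hence $F=f-\cL\nu$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{exist}
Let $0\le\nu^0\in\cH$ and $u\in U$. Then \eqref{model} has a nonnegative weak
solution $\nu\in L^\infty(0,T;\cH)\cap L^p(0,T;\cW)$. Its norm in this space is
bounded independently of $u$.
\end{theorem}

\begin{proof}
For small $\eps>0$, define $\Psi^\eps$ on $[0,\infty)^3$ by replacing $SI$ in
$\Psi$ with
\[
B=\frac{SI}{1+\sqrt\eps\,(S+I)}.
\]
We have $0\le B\le\min\{SI,S/\sqrt\eps\}$, and both partial derivatives of $B$
lie in $[0,1/\sqrt\eps]$. So, for small $\eps$, the map
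$v\mapsto v+\eps\Psi^\eps(v)$ preserves $[0,\infty)^3$ and has Lipschitz
constant at most $1+C\sqrt\eps<2$. The constants below do not depend on $\eps$
or $u$.

\smallskip
\emph{Step 1: a contraction.} We find $0\le\nu\in L^\infty(\cW)$ with
\begin{equation}\label{approx}
\nu=\nu^0+G_\eps\big(\Psi^\eps(\nu)-\cL\nu\big).
\end{equation}
For $y\in\cH$, let $v=\cR y$ minimize over $\cW$ the continuous, coercive and
strictly convex functional
\[
\|v\|^2-(y,v)+\frac\eps p\sum_i\lambda_i\int_\Omega|\nabla v_i|^p .
\]
Then $2v+\eps\cL v=y$. By \eqref{mono}, $\cR$ is $\frac12$-Lipschitz on $\cH$.
As a map into $\cW$, it is continuous and bounded on bounded sets.

Suppose $y\ge0$. Replacing each $v_i$ by $|v_i|$ does not increase the
functional, so $v\ge0$. Testing the $i$th equation with $\min\{nv_i,1\}$ and
letting $n\to\infty$ gives $2\int_\Omega v_i\le\int_\Omega y_i$, that is,
\begin{equation}\label{flux}
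\int_\Omega(\cL v)_i\ge0 .
\end{equation}

Now consider the map
\[
\nu\longmapsto\cR\Big(\big[\nu+\eps\Psi^\eps(\nu)\big]
+\big[\nu^0+h_\eps*(\nu-\nu^0)\big]\Big).
\]
Both brackets are nonnegative when $\nu$ is, so it preserves the closed cone
$\{\nu\in L^\infty(\cH):\nu\ge0\}$. Its Lipschitz constant for $|\cdot|_\gamma$
is at most
\[
\frac12\Big(1+C\sqrt\eps+\frac1{1+\eps\gamma^\alpha}\Big),
\]
which is less than $1$ for large $\gamma=\gamma(\eps)$. Its fixed point
$\nu=\nu^\eps$ belongs to $L^\infty(\cW)$, has $\cL\nu\in L^\infty(\cH)$, and
satisfies $D_\eps(\nu-\nu^0)=\Psi^\eps(\nu)-\cL\nu$. By \eqref{alg}, this is
\eqref{approx}.

\smallskip
\emph{Step 2: mass and energy.} Write $\nu^\eps=(S,I,R)$ and
$m=\int_\Omega(S+I+R)$. Add the equations in \eqref{approx} and integrate over
$\Omega$. The incidence terms cancel, and \eqref{flux} gives
$m\le C+\beta G_\eps m$. By \eqref{gron}, $m\le M$ for a constant $M$.

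Set $K=1+2\mu C_\Omega M/\lambda$ and $E=K\|S\|^2+\|I\|^2+\|R\|^2$. The linear
reaction terms contribute at most $CE$ in Lemma~\ref{convex}(a), so
\[
E+2\lambda\,G_\eps\|\nabla\nu^\eps\|_p^p
\le C+G_\eps\Big(CE+2\mu\int_\Omega B\,(I-KS)\Big).
\]
Where $I>KS$, we have $B\le SI\le I^2/K$. Thus $B\,(I-KS)\le I^3/K$ everywhere.
By \eqref{GN} with $q=1$,
\[
2\mu\int_\Omega B\,(I-KS)\le\frac{2\mu C_\Omega M}{K}\|I\|_{H^1}^2
\le\lambda\big(E+|\Omega|+\|\nabla\nu^\eps\|_p^p\big).
\]
Consequently,
\[
E+\lambda\,G_\eps\|\nabla\nu^\eps\|_p^p\le C+C\,G_\eps E,
\]
and \eqref{gron} gives $E\le C$. Since $G_\eps y(t)\ge g(T)\int_0^ty$ for
$y\ge0$, the family $(\nu^\eps)$ is bounded in $X$.

\smallskip
\emph{Step 3: the limit.} Estimate \eqref{Psi} also holds for $\Psi^\eps$, so
$\Psi^\eps(\nu^\eps)$ is bounded in $L^2(\cH)$. Lemma~\ref{limit} yields
$\nu=\nu^0+G(f-\cL\nu)$. The a.e.\ convergence shows that $\nu\ge0$ and
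$f=\Psi(\nu)$.
\end{proof}

Uniqueness needs no sign condition.

\begin{theorem}\label{unique}
For $\nu^0\in\cH$ and $u\in U$, problem \eqref{model} has at most one weak
solution. In particular, if $\nu^0\ge0$, every weak solution is nonnegative.
\end{theorem}

\begin{proof}
Let $\nu,\bar\nu$ be weak solutions, $w=\nu-\bar\nu$, and
$\theta=1+\|\nu\|_\cW+\|\bar\nu\|_\cW$. By Lemma~\ref{reg}, $G\theta^2\le C$.
We have
\[
(\Psi(\nu)-\Psi(\bar\nu),w)\le C\int_\Omega(1+|\nu|+|\bar\nu|)\,|w|^2 .
\]
If $p>2$, the right-hand side is at most $C\theta\|w\|^2$, because
$W^{1,p}(\Omega)\subset L^\infty(\Omega)$. If $p=2$, the Cauchy--Schwarz
inequality and \eqref{GN} with $q=2$ bound it by
\[
C\|w\|_{L^4}^2\le C\|w\|\,\|w\|_{H^1}\le\lambda\|\nabla w\|^2+C\|w\|^2 .
\]
In both cases, \eqref{mono} and Lemma~\ref{convex}(b) show that the bounded
function $y=\|w\|^2$ satisfies $y\le C\,G(\theta y)$. By the Cauchy--Schwarz
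inequality,
\[
y^2\le C\,G(\theta^2)\,G(y^2)\le C\,G(y^2).
\]
Hence $y=0$ by \eqref{gron}. The last assertion follows from
Theorem~\ref{exist}.
\end{proof}

\begin{remark}
The standing assumption $\nu^0\ge0$ cannot be removed from Theorem~\ref{exist}.
Take the no-flux condition, $\mu>0$, $u\equiv\kappa\in(0,1)$, and constant data
$(y_0,-y_0,0)$. Then $(y,-y,0)$ solves \eqref{model} as long as $y=y(t)$ is a
continuous solution of
\[
y=y_0+G\big(\mu y^2-(\xi+\kappa)y\big).
\]
Such a solution can be continued while it stays bounded \cite[Chapter 12]{GLS}.
It satisfies $y\ge y_0-C+\frac\mu2g(T)\int_0^ty^2$, with $C$ independent of
$y_0$. For large $y_0$, it thus becomes unbounded before $T$. By
Theorem~\ref{unique} on shorter intervals, there is no weak solution on $(0,T)$.
\end{remark}

\section{Existence of an optimal solution}\label{S5}

By Section~\ref{S4}, if $0\le\nu^0\in\cH$, then each $u\in U$ has exactly one
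state. Lemma~\ref{reg} gives a meaning to $I(T)$, so $\cJ(u)$ is well defined.
The next lemma is needed only for the boundedness assertion in
Theorem~\ref{control}.

\begin{lemma}\label{bounded}
If $0\le\nu^0\in L^\infty(\Omega)^3$, the states are bounded in
$L^\infty(\Omega_T)^3$, uniformly for $u\in U$.
\end{lemma}

\begin{proof}
It suffices to bound the solutions $\nu=\nu^\eps$ of \eqref{approx}. Let
$k\ge k_0\ge1+\max_i\|\nu_i^0\|_{L^\infty}$, and put
\[
z_i=(\nu_i-k)^+,\qquad a=a(k)=\esssup_t|\{z(t)\ne0\}|\le C/k_0^2 .
\]
Constants are independent of $k$, $k_0$, $\eps$ and $u$. For large $k_0$,
inequality \eqref{GN} with $q=0$ gives
\begin{equation}\label{small}
\|z\|^2\le2C_\Omega a\|\nabla z\|^2\le\|\nabla z\|^2 .
\end{equation}
On $\{z\ne0\}$ we have $|\Psi^\eps(\nu)|\le C|\nu|(k+|z|)$. Use
$\|\nu\|\le C$, \eqref{GN} with $q=2$, and \eqref{small}. For large $k_0$ we
obtain
\[
(\Psi^\eps(\nu),z)\le C\big(k\|z\|+\|z\|_{L^4}^2\big)
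\le C\sqrt a\,\|\nabla z\|\big(k+\|\nabla z\|\big)
\le\frac\lambda2\|\nabla z\|^2+Ck^2a .
\]
Also, $\langle\cL\nu,z\rangle\ge\lambda\|\nabla z\|_p^p
\ge\lambda(\|\nabla z\|^2-3a)$. Let $y=\|z\|^2$ and $Y=\esssup y$. If $a>0$,
Lemma~\ref{convex}(a) and \eqref{small} give
\[
\frac{y-Y}{\eps}+\frac{\lambda\,y}{2C_\Omega a}
\le D_\eps y+\lambda\|\nabla z\|^2\le Ck^2a .
\]
Taking the essential supremum yields $Y\le Ck^2a^2$, which is also true if
$a=0$. Therefore
\[
(l-k)^2a(l)\le Ck^2a(k)^2\qquad(l>k).
\]
The numbers $a_n=a\big((2-2^{-n})k_0\big)$ thus satisfy
$a_{n+1}\le C_14^na_n^2$, with $C_1$ independent of $k_0$. Choose $k_0$ so large
that $a_0\le1/(4C_1)$. By induction $a_n\le4^{-n}a_0$, so $\nu_i\le2k_0$ a.e.
\end{proof}

\begin{theorem}\label{control}
Let $0\le\nu^0\in\cH$. Then $\cJ$ attains its minimum over $U$ at some $u^*$.
If $\nu^0$ is also bounded, the optimal state belongs to
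$L^\infty(\Omega_T)^3$.
\end{theorem}

\begin{proof}
Let $(u^n)$ be a minimizing sequence, with states $\nu^n$. Since $U$ is bounded,
closed and convex in $L^2(\Omega_T)$, we may assume that
$u^n\rightharpoonup u^*\in U$. The states are bounded in $X$ by
Theorem~\ref{exist}. Apply Lemma~\ref{limit} with $\eps_n=0$ and
$f^n=\Psi_{u^n}(\nu^n)$, and call the limit $\nu^*$. Since $\nu^n\to\nu^*$ in
$L^2(\cH)$, we have $S^nI^n\to S^*I^*$ and $u^nS^n\rightharpoonup u^*S^*$ in
$L^1(\Omega_T)$. Hence $f=\Psi_{u^*}(\nu^*)$, and $\nu^*$ is the state of $u^*$.

By Lemma~\ref{reg}, the $\nu^n$ are equicontinuous in $\cW'$ and bounded in
$\cH$. Thus $\nu^n(T)\to\nu^*(T)$ in $\cW'$ and weakly in $\cH$. Weak lower
semicontinuity of the norms gives $\cJ(u^*)\le\liminf\cJ(u^n)$. The last
assertion is Lemma~\ref{bounded}.
\end{proof}

\begin{remark}
The control set is printed in \cite{ZST} with the strict constraints $u>0$ and
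$\|u\|_{L^\infty}<1$, although the proof there uses its closedness. With strict
constraints the minimum need not exist. Indeed, if $I$ vanishes initially, the
contraction in Step~1 preserves $I\equiv0$. Then
$\cJ(u)=\eta\|u\|_{L^2(\Omega_T)}^2$, whose infimum is not attained by any
$u>0$. The hypothesis of bounded data is also necessary for the last assertion
of Theorem~\ref{control}, since $\nu(t)\rightharpoonup\nu^0$ as $t\to0$.
\end{remark}

\section{Conclusion}\label{S6}

For planar domains, $p\ge2$, $0<\alpha\le1$ and nonnegative $L^2$ data, a
nonnegative solution of \eqref{model} comes from one contraction, a mass and an
energy estimate, and one passage to the limit. The same energy inequality gives
uniqueness, and the same limit lemma gives an optimal control in the closed set
$U$. The dimension enters through \eqref{GN} and the embedding
$W^{1,p}\subset L^\infty$ for $p>2$. These are the points that would have to be
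revisited in higher dimensions.

\end{document}
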